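\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\hc}{\widehat c}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\pen}[1]{\|#1\|_{2,1}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Guarantees\\[4pt] for Kernel Knockoffs Selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kernel knockoffs selects variables in a nonparametric additive model by fitting a group Lasso to random features on many subsamples. Dai, Lyu and Li state that it controls the false discovery rate (FDR) at every sample size and that its power tends to one. Their power proof combines empirical process theory, a learning bound for random features, a primal-dual witness, and a case analysis of the knockoff threshold. In this article, we prove both guarantees from first principles. The filter finds every signal once more than two thirds of the subsample fits are correct, and this follows from Markov's inequality and two evaluations of the objective function. FDR control follows from flipping one sign. We also observe that the eigenvalue condition in the original power theorem cannot hold for a growing number of random Fourier features. Our proof does not exploit this defect. It covers other feature maps for which all the conditions hold, and it extends to random Fourier features without the eigenvalue condition.
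\end{abstract}

\section{Introduction}

The nonparametric additive model relates a response $Y$ to predictors $X=(X_1,\ldots,X_p)$ through
\begin{equation}\label{eq:model}
Y=\mu+\sum_{j=1}^p f_j(X_j)+\epsilon,
\end{equation}
where $\E f_j(X_j)=0$ and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. To select the nonzero components, \citet{DLL}, hereafter DLL, combined knockoffs \citep{BC15,CFJL18}, subsampling \citep{MB10}, and random Fourier features \citep{RR07}. Their Theorems 1 and 2 give finite-sample FDR control. Their Theorem 3, which takes up most of the proofs, says that the power tends to one.

Two proofs of FDR control for the knockoff filter are standard. DLL refer to the supermartingale argument of \citet{BC15}. The other is the leave-one-out argument of \citet{BCS20}; see \citet{H26} and \citet{Z26} for recent accounts of the two. The power of knockoffs in linear models was studied by \citet{LR19}, \citet{FDLL20} and \citet{SJ22}, and \citet{Su23} treated selection frequencies in partially linear models. For the power theorem of DLL we know of no proof besides the original one. It bounds the noise by empirical process inequalities, and the approximation error by a theorem of \citet{RR17}. It then uses a primal-dual witness \citep{W09} to argue that all $2p$ selection probabilities converge in $\ell_1$, and finally examines the threshold in several cases.

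In this article, we prove the three theorems without these tools. The simplification has four sources.

First, the selection probabilities need not converge. It is enough that more than two thirds of the subsample fits return the true support. The signal scores then exceed the magnitudes of all negative scores, a kind of separation also used by \citet{SJ22}, and the filter selects every signal.

Second, this slack makes the probability estimates elementary. The features are redrawn for each fit, so their approximation may fail one time in eight, as in the familiar amplification by majority vote. The variance of a Monte Carlo average therefore suffices. That computation is Maurey's sampling argument; see \citet{RR08} and \citet[Section 2]{B17}. The noise enters through only $2p$ Gaussian vectors, so no supremum over a function class is needed.

Third, we analyze each fit by comparing its objective value with that of two explicit competitors. This needs no subgradient, restricted problem, or uniqueness argument. The first comparison gives a group version of Lemma 6 of \citet{T06}, and adapts the idea of \citet{T04} of rewriting inactive columns in terms of active ones. The second is the usual basic inequality for the Lasso \citep{BG11}.

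Fourth, for the FDR we shorten the argument of \citet{BCS20}. A single auxiliary threshold replaces their $p$ leave-one-out thresholds and the lemma that compares them. A related sign flip is used by \citet{S26} for a different error criterion.

Sections \ref{sec:setup} and \ref{sec:proc} recall the problem and the procedure. Section \ref{sec:theory} states the theorems and explains how the hypotheses of DLL are to be read, including an inconsistency among them. Section \ref{sec:ex} gives two examples. The proofs of the three theorems are in Sections \ref{pf:1}--\ref{pf:3} of the Appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Kernel learning}

Let $K$ be a shift-invariant kernel, scaled so that $K(x,x')=\E\cos\{\omega(x-x')\}$ for a random frequency $\omega$. The components $f_j$ belong to its reproducing kernel Hilbert space, with $\|f_j\|_K\le B_0$. The dimension, the law of $X$ and the components may vary with the sample size $n$, while $B_0$ and $\sigma>0$ are fixed. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

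\subsection{Variable selection}

Let $\cS=\{j:\E f_j(X_j)^2>0\}$ and $s=|\cS|$. Let $\cN$ be the set of null variables, that is, of those $j$ for which $Y$ and $X_j$ are independent given $X_{-j}$. For a selected set $\hS$ and a level $q\in[0,1]$, define
\[
\mathrm{FDR}=\E\frac{|\hS\cap\cN|}{|\hS|\vee1},\qquad
\mathrm{mFDR}=\E\frac{|\hS\cap\cN|}{|\hS|+1/q},\qquad
\mathrm{Power}=\E\frac{|\hS\cap\cS|}{s\vee 1}.
\]
DLL use their Assumption 1 to identify $\cS$ with $\cN^c$, and then work with $\cS$ as defined here. We do not need that assumption. The inclusion $\cN^c\subseteq\cS$ always holds, and we shall bound the discoveries in $\cN$ and recover all of $\cS$.

\section{Kernel Knockoffs Procedure}\label{sec:proc}

\subsection{Knockoff variables and random features}

A knockoff copy $(X_{p+1},\ldots,X_{2p})$ is independent of $Y$ given $X$, and the law of $(X_1,\ldots,X_{2p})$ is unchanged when any $X_j$ is swapped with $X_{p+j}$. The data $\cD=\{(x_{i,1},\ldots,x_{i,2p},y_i)\}_{i\le n}$ are i.i.d.\ copies of $(X_1,\ldots,X_{2p},Y)$. In particular, the errors $\epsilon_i$ are independent of all the $x_{i,k}$.

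Put $\phi(x;\theta)=\sqrt2\cos(\omega x+b)$, where $\theta=(\omega,b)$ and $b$ is uniform on $[0,2\pi]$ and independent of $\omega$. With i.i.d.\ copies $\theta_{k,\nu}$ of $\theta$, the random Fourier feature maps are
\begin{equation}\label{eq:rff}
\Psi_k(x)=r^{-1/2}\big(\phi(x;\theta_{k,1}),\ldots,\phi(x;\theta_{k,r})\big)\trans,\qquad k=1,\ldots,2p.
\end{equation}

\subsection{Resampling, importance score, and filtering}

One fit draws the feature maps and a uniform subsample $I$ of size $m=\lfloor n/2\rfloor$, independently of each other and of $\cD$. Let $A_k$ be the matrix with rows $\Psi_k(x_{i,k})\trans/\sqrt m$, $i\in I$, and put $A=(A_1,\ldots,A_{2p})$ and $A_\cS=(A_j)_{j\in\cS}$. Let $z=(y_i-\bar y)_{i\in I}/\sqrt m$, where $\bar y$ is the subsample mean. For a penalty $\tau>0$, let $\hc$ minimize
\[
F(c)=\|z-Ac\|^2+\tau\pen{c},\qquad \pen{c}=\sum_{k=1}^{2p}\|c_k\|,
\]
with ties broken by least Euclidean norm, and put $\hS(I)=\{k:\hc_k\ne0\}$. As in DLL, the selection probabilities and importance scores are
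\[
\widehat\Pi_k=\P\{k\in\hS(I)\mid\cD\},\qquad \Delta_j=\widehat\Pi_j-\widehat\Pi_{p+j}.
\]
Let $N^\pm(t)=\#\{j:\pm\Delta_j\ge t\}$ and $\mathcal T=\{|\Delta_j|:\Delta_j\neq0\}$. The procedure returns $\hS=\{j:\Delta_j\ge T\}$, where
\begin{equation}\label{eq:T}
T=\min\{t\in\mathcal T: a+N^-(t)\le qN^+(t)\},\qquad \min\emptyset=\infty.
\end{equation}
The default $a=0$ is the knockoff filter, and $a=1$ is the knockoff+ filter.

\section{Theoretical Guarantees}\label{sec:theory}

Theorems \ref{thm:1}--\ref{thm:3} and Assumptions \ref{a:2}--\ref{a:5} carry the numbers they have in DLL.

\subsection{FDR Control}

\begin{theorem}\label{thm:1}
Let $\zeta_j$, $j\in\cN$, be independent uniform signs, independent of the scores, and let $\zeta_j=1$ otherwise. Then $(\zeta_j\Delta_j)_{j\le p}$ has the same law as $(\Delta_j)_{j\le p}$.
\end{theorem}

\begin{theorem}\label{thm:2}
For every sample size, dimension and $q\in[0,1]$, the knockoff filter has $\mathrm{mFDR}\le q$ and the knockoff+ filter has $\mathrm{FDR}\le q$.
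\end{theorem}

\subsection{Power Analysis}

For a smoothness index $\beta>1$ and a constant $c_\eta>0$, put
\[
\rho=n^{-\beta/(2\beta+1)},\qquad \eta=c_\eta\big\{\rho+\sqrt{(\log p)/n}\big\}.
\]
Below, $k\notin\cS$ means $k\in\{1,\ldots,2p\}\setminus\cS$. Conditions on random matrices are only required to hold with probability tending to one.

\setcounter{assumption}{1}
\begin{assumption}\label{a:2}
$1\le s\le s_0$ for a constant $s_0$.
\end{assumption}
\begin{assumption}\label{a:3}
$\Lambda_{\min}(A_\cS\trans A_\cS)\ge\lambda$ for a constant $\lambda>0$.
\end{assumption}
\begin{assumption}\label{a:4}
$\min_{j\in\cS}\{\E f_j(X_j)^2\}^{1/2}\ge\kappa_n\eta$ for some $\kappa_n\to\infty$.
\end{assumption}
\begin{assumption}\label{a:5}
For a constant $\xi\ge0$, the matrices $\Gamma_k=(A_\cS\trans A_\cS)^{-1}A_\cS\trans A_k$ satisfy $\max_{k\notin\cS}\|\Gamma_k\|\le\xi$, and $\eta<(1-\xi\sqrt s)\tau$.
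\end{assumption}

Our proof uses just two properties of the features.
\begin{itemize}
\item[(F1)] $\max_k\|A_k\|^2\le2$ and $\max_k\|A_k\|_F^2\le2n\rho^2$.
\item[(F2)] There is a constant $B$ such that, for each $j\in\cS$, $\sup|f_j|\le B$ and some $c_j^*$ that depends only on the feature draw satisfies $\sup_x\E\{f_j(x)-\Psi_j(x)\trans c_j^*\}^2\le B^2\rho^2$.
\end{itemize}
By Lemma \ref{lem:mc}, the features \eqref{eq:rff} have both properties when $r\ge c_rn^{2\beta/(2\beta+1)}$, with $B=B_0\max(1,\sqrt{2/c_r})$. Put $c_0=\max(40\sigma,64s_0B)$.

\begin{theorem}\label{thm:3}
Use the features \eqref{eq:rff} with $r\ge c_rn^{2\beta/(2\beta+1)}$ for some $c_r>0$, or any i.i.d.\ feature maps satisfying {\rm(F1)} and {\rm(F2)}. Let Assumptions \ref{a:2}--\ref{a:5} hold, with $c_\eta\ge c_0$ and $\tau=o(\kappa_n\eta)$. Then $\P(\cS\subseteq\hS)\to1$, and hence $\mathrm{Power}\to1$.
\end{theorem}

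This statement makes explicit several conventions that DLL adopt within their proofs. Their Lemma 3 treats $\eta$ as a bound on the noise and approximation errors, which presupposes bounded norms $\|f_j\|_K$ and a large enough $c_\eta$. The proof of their Lemma 2 takes $\tau=O(\eta)$, which is stronger than our condition. It applies the incoherence bound to every group outside $\cS$, knockoffs included. It also uses the eigenvalue bound for the realized subsample Gram matrix, as we do, although their Assumption 3 is printed for a Gram matrix averaged over the features. In the other direction, we omit their Sobolev embedding, and we weaken their inequality $(1+\xi\sqrt s)\eta<(1-\xi\sqrt s)\tau$.

No case of the printed theorem is lost through these conventions, for the following reason.

\begin{proposition}\label{prop:empty}
For the features \eqref{eq:rff}, the averaged Gram matrix in Assumption 3 of DLL is $r^{-1}$ times the identity. Moreover, $\Lambda_{\min}(A_\cS\trans A_\cS)\le2/r$ always.
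\end{proposition}

Thus, for the features \eqref{eq:rff}, either form of Assumption \ref{a:3} contradicts $r\to\infty$, and the printed theorem is vacuously true. We never use this fact in proving Theorem \ref{thm:3}. Section \ref{ex:1} gives a high-dimensional nonparametric setting, with other features, in which all its hypotheses hold.

\subsection{Removing the Eigenvalue Condition}

The same argument gives a result with content for the features \eqref{eq:rff} themselves. It is a supplement, and is not needed for Theorems \ref{thm:1}--\ref{thm:3}. For $j\in\cS$, let
\[
h_j(X)=f_j(X_j)-\E\{f_j(X_j)\mid X_{\cS\setminus\{j\}}\},\qquad d_j^2=\E h_j(X)^2 .
\]

\begin{theorem}\label{thm:4}
Use the features \eqref{eq:rff} with $r\ge c_rn^{2\beta/(2\beta+1)}$. Let Assumption \ref{a:2} hold, let $c_\eta\ge4c_0$, and let $\eta<(1-\xi\sqrt s)\tau$ for a constant $\xi\ge 0$. Suppose that
\begin{itemize}
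\item[(a)] for some $\delta=o(\tau)$ and some matrices $\Gamma_k$ determined by $A$,
\[
\max_{k\notin\cS}\|\Gamma_k\|\le\xi,\qquad \max_{k\notin\cS}\|A_\cS\trans(A_k-A_\cS\Gamma_k)\|\le\delta;
\]
\item[(b)] $\min_{j\in\cS}d_j^2/\tau\to\infty$.
\end{itemize}
Then $\P(\cS\subseteq\hS)\to1$.
\end{theorem}

Assumption \ref{a:5} implies (a) with $\delta=0$. Also, $d_j=0$ forces $j$ to be null. So if $\cS=\cN^c$, and the nonzero components and the law of $X_\cS$ do not vary with $n$, then (b) only asks that $\tau\to0$. This follows from the hypotheses of Theorem \ref{thm:3}, because $\kappa_n\eta\le B$. In that regime, once $c_\eta\ge4c_0$, Assumption \ref{a:3} can be deleted.

\section{Examples}\label{sec:ex}

In both examples the $2p$ predictors and knockoffs are i.i.d., and $\cS$ is a fixed nonempty set.

\subsection{Trigonometric features}\label{ex:1}

Let the predictors be uniform on $[0,1]$, with $\log p=o(n^{(2\beta-1)/(2\beta+1)})$. Take the features $\sqrt2\cos2\pi\nu x$ and $\sqrt2\sin2\pi\nu x$ for $1\le\nu\le n\rho^2/2$, so that $\|A_k\|_F^2=r\le n\rho^2$. Let the $f_j$, $j\in\cS$, be fixed nonzero centered Fourier series with $\sum_\nu|\nu|^\beta|\widehat f_j(\nu)|<\infty$. Truncating the series gives (F2). Hoeffding's inequality, applied to each entry, gives
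\[
\max_{k,l}\big\|A_k\trans A_l-\mathbf 1\{k=l\}\mathrm{Id}\big\|=O_p\big(r\sqrt{\log(pn)/n}\big)=o_p(1).
\]
Since $\eta\to0$, Theorem \ref{thm:3} applies with $\lambda=1/2$, $\xi=1/(2\sqrt s)$ and $\tau=4\eta$.

\subsection{Random Fourier features}

This example is artificial, and serves only to show that the hypotheses of Theorem \ref{thm:4} are consistent. Fix $p$, and take $K(x,x')=e^{-(x-x')^2/2}$, $\beta=2$ and $\tau=2\eta\asymp n^{-2/5}$. Let each predictor be uniform on $[-1,1]$ with probability $n^{-1/4}$, and uniform on $[-n,n]$ otherwise. For $j\in\cS$ take the odd function $f_j=K(\cdot,1)-K(\cdot,-1)$. Then $d_j^2\gtrsim n^{-1/4}$, which gives (b). For $k\ne j$, we have $\vartheta:=\E K(X_j,X_k)=O(n^{-1/2})$, and by independence
\[
\E\|A_j\trans A_k\|_F^2=\operatorname{tr}\{\E(A_jA_j\trans)\,\E(A_kA_k\trans)\}\le m^{-1}+\vartheta^2=O(n^{-1}).
\]
So (a) holds with $\Gamma_k=0$, $\xi=0$ and $\delta=n^{-9/20}$.

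\begin{thebibliography}{99}

\bibitem[Bach(2017)]{B17}
Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \textit{J. Mach. Learn. Res.} \textbf{18}(21) 1--38.

\bibitem[Barber and Cand\`es(2015)]{BC15}
Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \textit{Ann. Statist.} \textbf{43} 2055--2085.

\bibitem[Barber et~al.(2020)]{BCS20}
Barber, R. F., Cand\`es, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. \textit{Ann. Statist.} \textbf{48} 1409--1431.

\bibitem[B\"uhlmann and van de Geer(2011)]{BG11}
B\"uhlmann, P. and van de Geer, S. (2011). \textit{Statistics for High-Dimensional Data}. Springer.

\bibitem[Cand\`es et~al.(2018)]{CFJL18}
Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \textit{J. R. Stat. Soc. B} \textbf{80} 551--577.

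\bibitem[Dai et~al.(2023)]{DLL}
Dai, X., Lyu, X. and Li, L. (2023). Kernel knockoffs selection for nonparametric additive models. \textit{J. Amer. Statist. Assoc.} \textbf{118} 2158--2170. arXiv:2105.11659.

\bibitem[Fan et~al.(2020)]{FDLL20}
Fan, Y., Demirkaya, E., Li, G. and Lv, J. (2020). RANK: large-scale inference with graphical nonlinear knockoffs. \textit{J. Amer. Statist. Assoc.} \textbf{115} 362--379.

\bibitem[Hemerik(2026)]{H26}
Hemerik, J. (2026). Multiple testing. arXiv:2606.26781.

\bibitem[Liu and Rigollet(2019)]{LR19}
Liu, J. and Rigollet, P. (2019). Power analysis of knockoff filters for correlated designs. arXiv:1910.12428.

\bibitem[Meinshausen and B\"uhlmann(2010)]{MB10}
Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \textit{J. R. Stat. Soc. B} \textbf{72} 417--473.

\bibitem[Rahimi and Recht(2007)]{RR07}
Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \textit{Adv. Neural Inf. Process. Syst.} \textbf{20}.

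\bibitem[Rahimi and Recht(2008)]{RR08}
Rahimi, A. and Recht, B. (2008). Weighted sums of random kitchen sinks. \textit{Adv. Neural Inf. Process. Syst.} \textbf{21}.

\bibitem[Rudi and Rosasco(2017)]{RR17}
Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. \textit{Adv. Neural Inf. Process. Syst.} \textbf{30}.

\bibitem[Soloff(2026)]{S26}
Soloff, J. A. (2026). A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.

\bibitem[Spector and Janson(2022)]{SJ22}
Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. \textit{Ann. Statist.} \textbf{50} 252--276.

\bibitem[Su et~al.(2023)]{Su23}
Su, H., Yuan, P., Sun, Q., Yi, M. and Li, G. (2023). Stab-GKnock: controlled variable selection for partially linear models using generalized knockoffs. arXiv:2311.15982.

\bibitem[Tropp(2004)]{T04}
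Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. \textit{IEEE Trans. Inform. Theory} \textbf{50} 2231--2242.

\bibitem[Tropp(2006)]{T06}
Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. \textit{IEEE Trans. Inform. Theory} \textbf{52} 1030--1051. Corrigendum (2009).

\bibitem[Wainwright(2009)]{W09}
Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} \textbf{55} 2183--2202.

\bibitem[Zhang(2026)]{Z26}
Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:1}}\label{pf:1}

\begin{proof}
This is the argument of \citet{CFJL18}. Let $j\in\cN$. Given $(X_1,\ldots,X_{2p})$, the law of $Y$ depends on neither $X_j$ nor $X_{p+j}$. So swapping columns $j$ and $p+j$ preserves the law of $\cD$. Since the feature maps are i.i.d., this swap exchanges $\widehat\Pi_j$ with $\widehat\Pi_{p+j}$ and fixes the other selection probabilities. Hence changing the sign of $\Delta_j$ preserves the law of $\Delta$. Now condition on $\zeta$ and change the signs one at a time.
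\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

\begin{proof}
Let $V^\pm(t)=\#\{j\in\cN:\pm\Delta_j\ge t\}$, and define
\[
T'=\min\big\{t\in\mathcal T:a+N^-(t)-1\le q(N^+(t)+1)\big\}.
\]
Suppose $j\in\cN$ and $\Delta_j\ge T$, and change the sign of $\Delta_j$. The set $\mathcal T$ is unchanged, and for $0<t\le T$ the count $N^-(t)$ rises by one while $N^+(t)$ falls by one. So the new $T'$ is the old $T$, and the new $V^-(T')$ is the old $1+V^-(T)$. As the sign change preserves the law of $\Delta$,
\[
\E\frac{V^+(T)}{1+V^-(T)}=\sum_{j\in\cN}\E\frac{\mathbf 1\{\Delta_j\ge T\}}{1+V^-(T)}
\le\sum_{j\in\cN}\E\frac{\mathbf 1\{\Delta_j\le-T'\}}{V^-(T')\vee1}\le1 .
\]
Here $V^+(T)=|\hS\cap\cN|$, which vanishes if $T=\infty$. If $T<\infty$, then by \eqref{eq:T} the denominator $1+V^-(T)$ is at most $q|\hS|$ for $a=1$, and at most $q|\hS|+1$ for $a=0$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}\label{pf:3}

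\subsubsection{Main proof}

\begin{proof}
By Lemma \ref{lem:mc} below, (F1) and (F2) hold in either case. Set $c_k^*=0$ for $k\notin\cS$, and put
\[
\bm f_j=\frac{(f_j(x_{i,j}))_{i\in I}}{\sqrt m},\qquad e=\frac{(\epsilon_i)_{i\in I}}{\sqrt m},\qquad
w=z-Ac^*,\qquad \alpha=\sum_{j\in\cS}\|\bm f_j-A_jc_j^*\|.
\]
By \eqref{eq:model}, $\|w-e\|\le\alpha+|\bar y-\mu|$. Let $G_0$ be the event, determined by $A$, that (F1) and Assumptions \ref{a:3} and \ref{a:5} hold. On $G_0$, put $Q_k=A_k$ for $k\in\cS$ and $Q_k=A_k-A_\cS\Gamma_k$ otherwise. The latter is the projection of $A_k$ orthogonal to the range of $A_\cS$, so every $Q_k$ obeys the bounds in (F1).

\paragraph{Step 1.} We bound the residual. By (F2), $\E(\alpha\mid\cD)\le s_0B\rho\le\eta/64$, so
\begin{equation}\label{eq:eighth}
\P(\alpha>\eta/8\mid\cD)\le1/8 .
\end{equation}
Given $A$, on $G_0$, the variable $\|Q_k\trans e\|^2$ is distributed as $\sum_iv_ig_i^2$, where the $g_i$ are independent standard normals, $0\le v_i\le v:=2\sigma^2/m$, and $\sum_iv_i\le vn\rho^2$. Since $(1-u)^{-1/2}\le \exp(u)$ on $[0,1/2]$,
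\[
\E\big[\exp\{\|Q_k\trans e\|^2/(4v)\}\mid A\big]=\prod_i\{1-v_i/(2v)\}^{-1/2}\le \exp(n\rho^2/2).
\]
As $m\ge n/3$ and $c_\eta\ge40\sigma$, we have $(\eta/8)^2/(4v)\ge n\rho^2+\log p$. By Markov's inequality and a union bound, $\max_k\|Q_k\trans e\|>\eta/8$ has conditional probability at most $2\exp(-n\rho^2/2)\to0$.

Next, $\bar y$ has mean $\mu$ and variance $O(1/n)=o(\eta^2)$. For $j\in\cS$, $\|\bm f_j\|^2$ has mean $u_j\ge\kappa_n^2\eta^2$ and variance at most $B^2u_j/m=o(u_j^2)$. With Chebyshev's inequality, it follows that
\[
G=G_0\cap\Big\{\max_k\|Q_k\trans e\|\le\eta/8,\ \ |\bar y-\mu|\le\eta/8,\ \ \min_{j\in\cS}\|\bm f_j\|\ge\kappa_n\eta/2\Big\}
\]
has probability tending to one. On $G\cap\{\alpha\le\eta/8\}$,
\begin{equation}\label{eq:score}
2\max_k\|Q_k\trans w\|\le2(\eta/8+\sqrt2\,\eta/4)\le\eta .
\end{equation}

\paragraph{Step 2.} We show that $\hS(I)=\cS$ on this event. Lemma \ref{lem:det} gives $\hS(I)\subseteq\cS$ and $\|\hc-c^*\|\le2\tau\sqrt s/\lambda$. If $\hc_j=0$ for some $j\in\cS$, then
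\[
\kappa_n\eta/2\le\|\bm f_j\|\le\alpha+\sqrt2\,\|c_j^*\|\le\eta/8+2\tau\sqrt{2s_0}/\lambda=o(\kappa_n\eta),
\]
which is impossible for large $n$.

\paragraph{Step 3.} We pass to the filter. Let $\widehat\pi=\P\{\hS(I)=\cS\mid\cD\}$. For large $n$, Step 2 and \eqref{eq:eighth} give $\widehat\pi\ge7/8-\P(G^c\mid\cD)$, so $\P(\widehat\pi<3/4)\le8\P(G^c)\to0$.

Whenever $\widehat\pi>2/3$, we have $\widehat\Pi_k>2/3$ for $k\in\cS$ and $\widehat\Pi_k<1/3$ for $k\notin\cS$. Hence $t=\min_{j\in\cS}\Delta_j>1/3$, while every score exceeds $-1/3$. Thus $t\in\mathcal T$ and $N^-(t)=0$, so $T\le t$ and $\cS\subseteq\hS$.
\end{proof}

\begin{remark}
Step 3 also applies to knockoff+ if $s\ge1/q$. It applies as well when $\widehat\Pi_k$ is replaced by a frequency over $L\to\infty$ independent fits. Indeed, if $\widehat\pi\ge3/4$, then by Chebyshev's inequality more than two thirds of the fits are correct with conditional probability at least $1-36/L$.
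\end{remark}

\subsubsection{Auxiliary lemmas for Theorem \ref{thm:3}}

The first lemma is deterministic.

\begin{lemma}\label{lem:det}
Suppose that the inequalities in Assumptions \ref{a:3} and \ref{a:5} hold, and that $2\max_k\|Q_k\trans w\|\le\eta$. Then every minimizer $\hc$ of $F$ vanishes outside $\cS$, and $\|\hc-c^*\|\le2\tau\sqrt s/\lambda$.
\end{lemma}

\begin{proof}
Let $\ell=\sum_{k\notin\cS}\|\hc_k\|$, and let $c'$ be supported on $\cS$ with $c'_\cS=\hc_\cS+\sum_{k\notin\cS}\Gamma_k\hc_k$. Then
\[
\pen{c'}\le\pen{\hc}-(1-\xi\sqrt s)\ell,\qquad A\hc=Ac'+\sum_{k\notin\cS}Q_k\hc_k .
\]
Expanding the square in $F(\hc)\le F(c')$ and dropping a nonnegative term gives
\begin{equation}\label{eq:first}
(1-\xi\sqrt s)\tau\ell\le2\sum_{k\notin\cS}\langle Q_k\trans(z-Ac'),\hc_k\rangle .
\end{equation}
For $k\notin\cS$ we have $Q_k\trans A_\cS=0$, so $Q_k\trans(z-Ac')=Q_k\trans w$. The right side is therefore at most $\eta\ell$, which forces $\ell=0$.

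Similarly, $F(\hc)\le F(c^*)$ reads
\begin{equation}\label{eq:second}
\|A(\hc-c^*)\|^2\le2\langle w,A(\hc-c^*)\rangle+\tau\big(\pen{c^*}-\pen{\hc}\big).
\end{equation}
As $\hc-c^*$ is supported on $\cS$, this yields
\[
\lambda\|\hc-c^*\|^2\le(\eta+\tau)\pen{\hc-c^*}\le2\tau\sqrt s\,\|\hc-c^*\|. \qedhere
\]
\end{proof}

The second lemma is the Monte Carlo computation.

\begin{lemma}\label{lem:mc}
If $r\ge c_r\rho^{-2}$, the features \eqref{eq:rff} satisfy {\rm(F1)} and {\rm(F2)} with $B=B_0\max(1,\sqrt{2/c_r})$. Moreover, $\|A_k\|_F^2\le2$ and $\E\|c_j^*\|^2\le B_0^2$.
\end{lemma}

\begin{proof}
Since $\phi^2\le2$, we have $\|A_k\|_F^2\le2$, and (F1) follows. Since $K(x,x)=1$, we have $\sup|f_j|\le B_0$. Because $\E\phi(x;\theta)\phi(x';\theta)=K(x,x')$, the map $K(\cdot,x)\mapsto\phi(x;\cdot)$ extends to a linear isometry into $L_2$. The image $\gamma_j$ of $f_j$ satisfies $\E\gamma_j(\theta)^2\le B_0^2$ and $f_j(x)=\E\gamma_j(\theta)\phi(x;\theta)$. Take $c_j^*=r^{-1/2}(\gamma_j(\theta_{j,\nu}))_{\nu\le r}$, so that $\E\|c_j^*\|^2\le B_0^2$. Then $\Psi_j(x)\trans c_j^*$ is an average of $r$ i.i.d.\ variables with mean $f_j(x)$ and second moment at most $2B_0^2$. Its variance is at most $2B_0^2/r\le B^2\rho^2$.
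\end{proof}

\subsection{Proof of Proposition \ref{prop:empty}}

\begin{proof}
The entries of the averaged Gram matrix are the expectations, over the features, of
\[
(nr)^{-1}\sum_{i=1}^n\phi(x_{i,k};\theta_{k,\nu})\phi(x_{i,l};\theta_{l,\nu'}).
\]
The phases are independent and uniform, so this expectation is $1/r$ if $(k,\nu)=(l,\nu')$ and zero otherwise. The matrix $A_\cS\trans A_\cS$ has $rs$ rows and trace at most $2s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:4}}

\begin{proof}
Keep the notation of Section \ref{pf:3}, with $\Gamma_k$ now taken from (a). Note that $\tau\to0$ by (b), that $m^{-1/2}=o(\tau)$, and that $1-\xi\sqrt s$ takes only finitely many positive values. Choose $M\to\infty$ so slowly that $M\delta=o(\tau)$ and $M^4\tau=o(\min_jd_j^2)$.

\paragraph{Step 1.} We collect the probability bounds. Under (a), $\|Q_k\|_F\le\sqrt2(1+\xi\sqrt s)\le2\sqrt2$. Repeat the derivation of \eqref{eq:eighth} and \eqref{eq:score} for the $4p$ matrices $A_k$ and $Q_k/2$, with $\eta/4$ in place of $\eta$. This gives $\P(\alpha>\eta/32\mid\cD)\le1/8$, and an event $G$ with $\P(G)\to1$ such that, on $G\cap\{\alpha\le\eta/32\}$,
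\[
2\|A_k\trans w\|\le\eta/2\quad\text{and}\quad 2\|Q_k\trans w\|\le\eta/2\qquad\text{for all }k.
\]
Let $\bm f=\sum_{l\in\cS}\bm f_l$ and $\bm h_j=(h_j(x_{i,1},\ldots,x_{i,p}))_{i\in I}/\sqrt m$. Since $\E(h_j\mid X_{\cS\setminus\{j\}})=0$, the product $\langle\bm h_j,\bm f\rangle$ has mean $d_j^2$ and variance at most $s_0^2B^2d_j^2/m$. For the same reason, $\E\|A_l\trans\bm h_j\|^2\le2d_j^2/m$ for $l\in\cS\setminus\{j\}$. By Markov's inequality and Lemma \ref{lem:mc}, we may thus also require on $G$ that, for all such $j$ and $l$,
\[
\pen{c^*}\le M,\qquad\|\bm h_j\|\le Md_j,\qquad
\langle\bm h_j,\bm f\rangle\ge d_j^2/2,\qquad \|A_l\trans\bm h_j\|\le Md_j/\sqrt m .
\]

\paragraph{Step 2.} We show that $\hS(I)=\cS$ on $G\cap\{\alpha\le\eta/32\}$ for large $n$. Inequality \eqref{eq:second} gives
\[
\|A(\hc-c^*)\|^2+\tfrac12\tau\pen{\hc}\le\tfrac32\tau M,
\]
so $\pen{c'}\le\pen{\hc}\le3M$. The derivation of \eqref{eq:first} used only $\|\Gamma_k\|\le\xi$. Since $z-Ac'=w+A(c^*-c')$, it now gives $(1-\xi\sqrt s)\tau\ell\le(\eta/2+8M\delta)\ell$, which forces $\ell=0$. If moreover $\hc_j=0$ for some $j\in\cS$, then
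\[
\frac{d_j^2}2\le\langle\bm h_j,\bm f-A\hc\rangle+\sum_{l\in\cS\setminus\{j\}}\langle A_l\trans\bm h_j,\hc_l\rangle
\le Md_j\big(\alpha+\sqrt{2\tau M}\big)+\frac{3M^2d_j}{\sqrt m}.
\]
Thus $d_j=O(M^2\sqrt\tau)$, contrary to the choice of $M$. Step 3 of Section \ref{pf:3} now applies unchanged.
\end{proof}

\end{document}
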